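# The Instability of Student-Project-Resource Matching-Allocation Problems: A Sharp Threshold at 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a student-project-resource problem, students are matched to projects whose capacities come from indivisible resources. Ismaili exhibited an instance in which one of the four acceptable pairs must block, and proved that the existence of a stable matching is $\mathrm{NP}^{\mathrm{NP}}$-complete. We determine how far both statements can be strengthened when instability is measured by the fraction of mutually acceptable pairs that block, through justified envy or through a claim.

The answer is $1/e$. For every $\varepsilon>0$, we construct an instance with complete lists and unit resources in which every feasible matching is blocked by at least a $1/e-\varepsilon$ fraction of the pairs. Conversely, every instance has a feasible matching blocked by at most a $1/e$ fraction, and a lottery in which each pair blocks with probability at most $1/e$. This upper bound holds for all hereditary constraints on the numbers of students per project. For every fixed $\gamma<1/e$, it is $\mathrm{NP}^{\mathrm{NP}}$-hard to distinguish instances with a stable matching from instances where more than a $\gamma$ fraction must block, even with resource capacities in $\{1,2\}$. Insisting on exact fairness, or on exact nonwastefulness, raises the worst-case fraction to $1-\varepsilon$.

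## 1 Model

We work in the model of Ismaili [10], to which we add a measure of instability. We write $[k]=\{1,\dots,k\}$.

**Definition 1 (Student-Project-Resource (SPR) Instance).** An instance has finite sets $S$ of students, $P$ of projects and $R$ of resources.

- Each student $s$ has a strict order $\succ_s$ on $P\cup\{\emptyset\}$.
- Each project $p$ has a strict order $\succ_p$ on $S\cup\{\emptyset\}$.
- Each resource $r$ has a positive integer capacity $q_r$ and a nonempty set $T_r\subseteq P$ of compatible projects. It is a *unit* resource if $q_r=1$.

The set of *contracts* is $X=\{(s,p)\mid p\succ_s\emptyset\text{ and }s\succ_p\emptyset\}$, which we assume nonempty. The instance is *complete* if $X=S\times P$.

In [10], $X$ also contains the pairs that only the project accepts. Such pairs are never matched and never block, so omitting them only strengthens our upper bound. Our constructions have no such pairs.

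**Definition 2 (Feasible Matching).** A matching is a set $Y\subseteq X$ with at most one contract per student. We write $Y(s)\in P\cup\{\emptyset\}$ for the project of $s$, and $Y(p)$ and $Y(Q)$ for the students matched to $p$ and to the projects of $Q\subseteq P$.

An allocation $\mu$ sends each resource $r$ to a project of $T_r$. It *supports* $Y$ if $|Y(p)|\le\sum_{r\in\mu^{-1}(p)}q_r$ for every $p$. A matching is *feasible* if some allocation supports it.

Feasibility is hereditary and depends only on counts:

> **(H)** The empty matching is feasible. If $Y$ is feasible and $|Y'(p)|\le |Y(p)|$ for all $p$, then $Y'$ is feasible.

**Definition 3 (Blocking Pair).** Let $Y$ be feasible. Student $s$ *can move* to $p$ if assigning her to $p$, while all other students stay where they are, gives a feasible matching. The allocation may change. A contract $(s,p)$ with $p\succ_sY(s)$ is

- *claiming* if $s$ can move to $p$, and
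- *envious* if $s\succ_p s'$ for some $s'\in Y(p)$.

A contract *blocks* $Y$ if it is claiming or envious, and $\mathrm{Bl}(Y)$ is the set of such contracts. The matching is *nonwasteful* if no contract is claiming, *fair* if none is envious, and *stable* if $\mathrm{Bl}(Y)=\emptyset$.

**Definition 4 (Instability).** The instability of an instance $I$ is
$$\iota(I)=\min_{Y\text{ feasible}}\frac{|\mathrm{Bl}(Y)|}{|X|}.$$

**Example 1 ([11, 10]).** Take a complete instance with two students, two projects and one unit resource compatible with both. The students have different first choices, and each project prefers the student who ranks it second. The empty matching is wasteful. A student seated at her first choice is envied, and a student seated at her second choice claims her first. Each nonempty feasible matching has exactly one blocking pair, so $\iota=1/4$.

## 2 The Instability of SPR

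Example 1 shows that $\iota$ can be positive, and [10] shows that deciding whether $\iota=0$ is $\mathrm{NP}^{\mathrm{NP}}$-complete. We ask how large $\iota$ can be, and up to which value the hardness persists.

**Definition 5 (Computational problem).** Fix a rational $\gamma\ge0$.

- SPR/$\gamma$-Stable/Exist: Given an SPR instance $I$, is $\iota(I)\le\gamma$?

*Reminder.* Besides the minimax theorem, we use two standard results.

- Given a CNF formula $\varphi(\mathbf a,\mathbf b)$, deciding whether $\exists\mathbf a\,\forall\mathbf b\,\neg\varphi(\mathbf a,\mathbf b)$ is $\mathrm{NP}^{\mathrm{NP}}$-complete [15].
- Let $Z$ be a function of $d$ independent random variables that changes by at most $1$ when one variable changes. Then $\Pr[Z\ge\mathbb E Z+\lambda]\le\exp(-2\lambda^2/d)$ for all $\lambda>0$ [14].

### 2.1 The Instability of Unit Resources

We first show that the fraction $1/4$ of Example 1 can be pushed arbitrarily close to $1/e$.

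**Theorem 1.** *For every $\varepsilon>0$, there is a complete SPR instance with unit resources whose instability is at least $1/e-\varepsilon$.*

*Proof.* Apply Lemma 3 below with $K$ and $L$ large. ∎

As in Example 1, projects will prefer the students who like them least. A project that seats an enthusiastic student is then widely envied, while a project that seats reluctant students creates claims. The resources are chosen so that no mixture of these two behaviours helps.

**Definition 6 (Instance $I(K,h,L)$).** Let $K,h\ge2$ be integers and let $L\ge2$ be a power of two. Put
$$m=L^4,\qquad n=(m-1)(Km)^h,\qquad \rho(x)=(1-x/K)^h .$$
The instance is complete and has $n$ students.

- The projects are $P=[m]$. We identify this set with the field of order $m$.
- For every tuple in $[Km]^h$ with at least one entry in $[m]$, there are $m-1$ unit resources. They are compatible with exactly those entries of the tuple that lie in $[m]$.
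- For each of the $m(m-1)$ affine bijections $\pi$ of the field, $n/(m(m-1))$ students have the list $\pi(1)\succ\pi(2)\succ\dots\succ\pi(m)$. We write $\pi_s$ for the bijection of student $s$.
- Project $p$ prefers $s$ to $s'$ whenever $\pi_s^{-1}(p)>\pi_{s'}^{-1}(p)$. Ties are broken arbitrarily.

The function $\rho$ is decreasing and convex on $[0,1]$. For every $Q\subseteq P$, counting tuples gives
$$\#\{r\mid T_r\cap Q\ne\emptyset\}=n\bigl(1-\rho(|Q|/m)\bigr).\tag{1}$$
We split the positions $1,\dots,m$ into $L$ consecutive *segments* $\Lambda_1,\dots,\Lambda_L$ of size $L^3$. Student $s$ is *matched in* $\Lambda$ if $Y(s)\in\pi_s(\Lambda)$.

Fix a feasible matching $Y$. Let each matched student hold her own resource, compatible with her project, and call the other resources *idle*. Draw an arc $p\to p'$ if a student of $p$ holds a resource compatible with $p'$. Let $D(p)$ be the set of projects from which $p$ is reachable, including $p$ itself. Call $p$ *open* if some project of $D(p)$ is compatible with an idle resource, and *closed* otherwise.

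**Lemma 1.** *The following hold.*

*(a) For every $Q\subseteq P$, $|Y(Q)|\le n(1-\rho(|Q|/m))$. Equality holds if $Q=D(p)$ for a closed project $p$.*

*(b) Student $s$ can move to $p$ if $p$ is open or if $Y(s)\in D(p)$.*

*(c) The sets $D(p)$, for $p$ closed, form a chain under inclusion.*

*Proof.* (a) The inequality follows from (1). Let $p$ be closed and let $r$ be compatible with a project of $D(p)$. Then $r$ is not idle. The project where it is held has an arc into $D(p)$, and hence belongs to $D(p)$. So all the resources counted in (1) are held in $D(p)$.

(b) Take a simple path from some $p_0$ to $p$. For each arc, hand one resource that witnesses the arc from its tail to its head. These resources are distinct. The net effect is that $p_0$ loses one seat and $p$ gains one. If $p_0=Y(s)$, this lets $s$ move. If $p_0$ is compatible with an idle resource, that resource restores its seat, and any student can move to $p$.

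(c) Let $p\neq p'$ be closed. Since $h\ge2$, some resource has $T_r=\{p,p'\}$. It is not idle, so $p\to p'$ or $p'\to p$ is an arc. Hence $D(p)\subseteq D(p')$ or $D(p')\subseteq D(p)$. ∎

The next lemma says that every segment is a good sample of any nested family of sets. The family may depend on the matching.

**Lemma 2.** *Let $\Lambda$ be a segment, and let the sets $A(s)\subseteq P$, for $s\in S$, form a chain under inclusion. Then*
$$\sum_{s}|A(s)\cap\pi_s(\Lambda)|\ \ge\ \frac1L\sum_s|A(s)|-\frac32\,nL^2 .$$

*Proof.* Extend the chain to a maximal one, and let $C_i$ be its member of size $iL^3$, for $0\le i\le L$. Draw $s$ uniformly at random and put $\xi_i=|C_i\cap\pi_s(\Lambda)|$.

A random affine bijection maps two distinct positions to a uniformly random ordered pair of distinct projects. Thus $\xi_i$ is a sum of $L^3$ indicators with nonpositive covariances, and
$$\mathbb E\,\xi_i=|C_i|/L,\qquad \operatorname{Var}\xi_i\le L^3/4 .$$
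Let $\Delta=\max_i|\xi_i-\mathbb E\,\xi_i|$. As $\xi_0=0$, we have $\mathbb E\,\Delta\le\bigl(\sum_{i=1}^L\operatorname{Var}\xi_i\bigr)^{1/2}\le L^2/2$.

Each $A(s)$ contains some $C_i$ with $|C_i|>|A(s)|-L^3$. Therefore $|A(s)\cap\pi_s(\Lambda)|\ge|A(s)|/L-L^2-\Delta$. Taking expectations and multiplying by $n$ gives the claim. ∎

**Lemma 3.** *The instance $I(K,K,L)$ has instability at least $(1-1/K)^K-\dfrac{5}{2L}$.*

*Proof.* Fix a feasible matching $Y$ and a segment $\Lambda$. Let $N$ be the set of projects that are open or that seat a student matched in a segment earlier than $\Lambda$. Put $\nu=|N|/m$.

The projects outside $N$ are closed. By Lemma 1(c), we can list them as $f_1,\dots,f_{m-|N|}$ with $D(f_1)\subseteq D(f_2)\subseteq\cdots$. Define
$$A(s)=\begin{cases}\emptyset&\text{if }Y(s)\in N,\\ N\cup\{f_j\mid Y(s)\in D(f_j)\}&\text{otherwise.}\end{cases}$$
In particular, $A(s)=N$ for an unmatched student. Each $A(s)$ is either empty or the union of $N$ with a suffix of the list, so these sets form a chain.

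*Step 1: if $s$ is not matched in $\Lambda$ and $p\in A(s)\cap\pi_s(\Lambda)$, then $(s,p)$ blocks $Y$.*

Since $A(s)\neq\emptyset$, we have $Y(s)\notin N$. So $s$ is unmatched or matched in a later segment, and $p\succ_sY(s)$. If $p$ is open or $Y(s)\in D(p)$, the pair is claiming by Lemma 1(b). Otherwise $p$ seats a student who ranks it in an earlier segment. Project $p$ prefers $s$ to that student, so the pair is envious.

*Step 2: $\sum_s|A(s)|\ge nm\,\rho(1)$.*

By Lemma 1(a), each project of $N$ lies in $A(s)$ for $n-|Y(N)|\ge n\rho(\nu)$ students.

Now consider $f_j$, and put $D=D(f_j)$ and $\nu'=|D\cap N|/m\le\nu$. As $D$ contains $f_1,\dots,f_j$, we have $|D|/m\ge\nu'+j/m$. The number of students with $f_j\in A(s)$ is
$$|Y(D)|-|Y(D\cap N)|\ \ge\ n\bigl(\rho(\nu')-\rho(\nu'+j/m)\bigr)\ \ge\ n\bigl(\rho(\nu)-\rho(\nu+j/m)\bigr).$$
The first inequality uses both parts of Lemma 1(a), and the second uses convexity. Summing over all projects,
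$$\sum_s|A(s)|\ \ge\ nm\,\rho(\nu)-n\sum_{j=1}^{m-|N|}\rho(\nu+j/m)\ \ge\ nm\Bigl(\rho(\nu)-\int_\nu^1\rho(x)\,dx\Bigr).$$
Since $h=K$, we have $\rho(x)\le(1-x/K)^{K-1}=-\rho'(x)$. The integral is therefore at most $\rho(\nu)-\rho(1)$, which proves Step 2.

*Step 3: counting.*

Let $n_\Lambda$ be the number of students matched in $\Lambda$. By Steps 1 and 2 and Lemma 2, the number of blocking pairs $(s,p)$ with $p\in\pi_s(\Lambda)$ is at least
$$\frac{nm\,\rho(1)}{L}-\frac32nL^2-n_\Lambda L^3 .$$
We sum over the $L$ segments and use $\sum_\Lambda n_\Lambda\le n$. This gives $|\mathrm{Bl}(Y)|\ge nm\,\rho(1)-\frac52nL^3$. Finally, $|X|=nm=nL^4$ and $\rho(1)=(1-1/K)^K$. ∎

The two mechanisms discussed in [10] each keep one half of stability exactly: Serial Dictatorship is nonwasteful, and Artificial Caps Deferred Acceptance is fair. Other parameters of our construction show that every such mechanism has a worst case in which almost all pairs block.

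**Theorem 2.** *For every $\varepsilon>0$, there are complete SPR instances with unit resources in which, respectively,*

*(i) every fair feasible matching has at least $(1-\varepsilon)|X|$ claiming pairs;*

*(ii) every nonwasteful feasible matching has at least $(1-\varepsilon)|X|$ envious pairs.*

*Proof.* (i) Let $Y$ be fair in $I(2,h,L)$. By Lemma 1(a), at least $2^{-h}n$ students are unmatched. Let $N$ be the set of projects that seat a student matched in a segment other than $\Lambda_L$.

Put $A(s)=N$ for unmatched students and $A(s)=\emptyset$ for the others. Any $p\in A(s)\cap\pi_s(\Lambda_L)$ would form an envious pair with $s$, so all these intersections are empty. Lemma 2 gives $|N|/m\le 3\cdot2^{h-1}/L$. By Lemma 1(a), $|Y(N)|/n\to0$ as $L\to\infty$ with $h$ fixed, uniformly in $Y$.

List the closed projects by increasing $D(p)$, followed by the open ones. By Lemma 1, at least $n(1-\rho(j/m))$ students can move to the $j$-th project. So the number of pairs $(s,p)$ such that $s$ can move to $p$ is at least
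$$nm\Bigl(1-\int_0^1\rho(x)\,dx\Bigr)\ge nm\Bigl(1-\frac2{h+1}\Bigr).$$
Such a pair is claiming unless $Y(s)\in N$ or $p\in\pi_s(\Lambda_L)$. The fraction of claiming pairs is thus at least $1-\frac2{h+1}-\frac{|Y(N)|}n-\frac1L$. Take $h$ large and then $L$ large.

(ii) Let $Y$ be nonwasteful in $I(K,2,L)$. At least $(1-1/K)^2n$ students are unmatched, so no project is open. Each project therefore holds all the resources that are compatible with it alone. By (1), it seats at least $n(\rho(1-1/m)-\rho(1))\ge n/(Km)$ students.

Let $Q$ be the set of projects that seat no student matched in $\Lambda_1$. Put $A(s)=\{p\mid Y(s)\in D(p)\}$ if $Y(s)\in Q$, and $A(s)=\emptyset$ otherwise. These sets form a chain by Lemma 1(c). Nonwastefulness and Lemma 1(b) give $A(s)\cap\pi_s(\Lambda_1)=\emptyset$.

List the projects by increasing $D(p)$. A student of the $i$-th last project of $Q$ has $|A(s)|\ge i$. Lemma 2 now gives
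$$\frac n{Km}\cdot\frac{|Q|^2}2\le\sum_s|A(s)|\le\frac32nL^3,\qquad\text{so}\qquad \frac{|Q|}{m}\le\sqrt{3K/L}.$$
An unmatched student $s$ forms an envious pair with every project outside $Q\cup\pi_s(\Lambda_1)$. The fraction of envious pairs is thus at least $(1-1/K)^2\bigl(1-\sqrt{3K/L}-1/L\bigr)$. Take $K$ large and then $L$ large. ∎

### 2.2 The Instability of Arbitrary Instances

We now show that no construction can improve on the constant of Theorem 1. The proof uses nothing about resources beyond (H).

**Theorem 3.** *Consider any SPR instance, or more generally any market whose feasible matchings satisfy (H).*

*(i) For all weights $w:X\to\mathbb R_{\ge0}$, some feasible matching $Y$ has $w(\mathrm{Bl}(Y))\le w(X)/e$. In particular, $\iota\le1/e$.*

*(ii) There is a lottery over feasible matchings in which each contract blocks with probability at most $1/e$.*

*(iii) There is a feasible matching in which each student $s$ belongs to at most $d_s/e+\sqrt{d_s\ln(2|S|)/2}$ blocking pairs, where $d_s$ is her number of contracts.*

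*Proof.* Part (i) follows from Lemmas 4 and 5 below, by summing over the students.

For (ii), consider the zero-sum game in which one player picks a feasible matching, the other picks a contract, and the first pays $1$ if the contract blocks. By (i), every mixed strategy of the second player has a reply of cost at most $1/e$. The minimax theorem gives the lottery.

For (iii), use unit weights. By Lemma 5 and the concentration bound in the Reminder, the quantity $z_0$ of student $s$ exceeds the stated bound with probability at most $1/(2|S|)$. With positive probability it does so for no student, and Lemma 4 concludes. ∎

In our mechanism, the projects choose students one after another in a random order. A student who accepts a poor project early may later have claims. A student who declines a project may later envy those who took it. Each student balances these two risks by means of a frontier that moves down her list.

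**Definition 7 (Frontier Mechanism).** Draw independent uniform numbers $t_p\in[0,1]$ for $p\in P$. Projects take turns in *decreasing* order of $t_p$.

*Frontiers.* Fix a student $s$ whose $d$ contracts have total weight $W$. Lay these contracts out from best to worst as consecutive intervals $J_p=[x_p,\,x_p+w(s,p))$ that partition $[0,W)$. Writing $|\cdot|$ for length, define
$$g_p(z)=z-|J_p\cap[0,z)| .$$
Let $p_1,\dots,p_d$ be her projects in the order of their turns. Compute backwards
$$z_d=W,\qquad z_{i-1}=g_{p_i}(z_i)\quad(i=d,\dots,1).$$
Student $s$ *applies* to $p_i$ if $x_{p_i}\le z_i$.

*Turns.* Start from the empty matching. At its turn, project $p$ goes through its applicants who are still unmatched, from best to worst according to $\succ_p$. It admits them one at a time. It stops when none is left or when the next admission would make the matching infeasible. Admissions are final.

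The output $Y$ is feasible by construction. For each student, $0\le z_0\le z_1\le\dots\le z_d=W$.

**Lemma 4.** *For every order of the projects, the blocking contracts of student $s$ have total weight at most $z_0$.*

*Proof.* We first show that if $s$ applies to $p$ and is still unmatched after its turn, then $(s,p)$ does not block $Y$.

Project $p$ stopped before admitting $s$. So it prefers all of $Y(p)$ to $s$, and the pair is not envious. Let $Y^\circ$ be the matching at the end of that turn. Adding one student to $p$ in $Y^\circ$ is infeasible. Since $s$ is unmatched in $Y^\circ$, all of $Y^\circ$ survives in the matching obtained from $Y$ by moving $s$ to $p$. By (H), that matching is infeasible too, and the pair is not claiming.

Next, let $k$ be such that $Y(s)=p_k$, with $k=d+1$ if $s$ is unmatched. We claim that the intervals of all her blocking contracts lie in $[0,z_{k-1})$. This is clear if $k=d+1$. Otherwise these intervals lie in $[0,x_{p_k})$, and $x_{p_k}\le z_k$ because she applied to $p_k$. Removing $J_{p_k}$ from $[0,z_k)$ leaves $[0,x_{p_k})$ intact, so $x_{p_k}\le z_{k-1}$.

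For $i<k$, consider the set $J_{p_i}\cap[0,z_i)$. It has length $z_i-z_{i-1}$ and lies in $[0,z_{k-1})$. If it is nonempty, then $s$ applied to $p_i$ and remained unmatched, so $(s,p_i)$ does not block. These sets are therefore disjoint from one another and from the intervals of the blocking contracts. The blocking weight of $s$ is at most
$$z_{k-1}-\sum_{i<k}(z_i-z_{i-1})=z_0 .\qquad∎$$

**Lemma 5.** *For every student, $\mathbb E\,z_0\le W/e$. With unit weights, changing one number $t_p$ changes $z_0$ by at most $1$.*

*Proof.* All sums below range over the projects of this student. Let $Z(t)$ be obtained from $W$ by applying the maps $g_p$ with $t_p\le t$, in increasing order of $t_p$. Then $z_0=Z(1)$. Define $Z_p(t)$ in the same way but omitting $g_p$. The process $Z_p$ is independent of $t_p$.

Every map $g_p$ is nondecreasing and satisfies $g_p(z)\le z$. Hence omitting a map can only increase the result:
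$$Z_p(t)\ge Z(t).\tag{2}$$
Almost surely the numbers $t_p$ are distinct, and $Z$ drops by $|J_p\cap[0,Z_p(t_p))|$ at time $t_p$. By independence, the function $f(t)=\mathbb E\,Z(t)$ satisfies
$$f(t)=W-\int_0^t\sum_p\mathbb E\,\bigl|J_p\cap[0,Z_p(u))\bigr|\,du .$$
The intervals $J_p$ partition $[0,W)$. By (2), the integrand is therefore at least
$$\mathbb E\sum_p\bigl|J_p\cap[0,Z(u))\bigr|=\mathbb E\,Z(u)=f(u).$$
So $f$ is absolutely continuous with $f'\le-f$ almost everywhere. Thus $e^tf(t)$ is nonincreasing, and $f(1)\le W/e$.

With unit weights, each $g_p$ is also $1$-Lipschitz and satisfies $g_p(z)\ge z-1$. Hence $Z_p(1)-1\le z_0\le Z_p(1)$, and $Z_p(1)$ does not depend on $t_p$. ∎

*Remark.* The mechanism makes at most $|X|$ feasibility tests. With unit resources each test is a bipartite matching problem, so an expected blocking fraction of at most $1/e$ is reached in polynomial time. In general each test is a call to an NP oracle.

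*Remark.* A student with two contracts of weights $a$ and $b$ has $z_0=0$ in one order and $z_0=\min(a,b)$ in the other, so $\mathbb E\,z_0\le W/4$. A student with one contract has $z_0=0$. Hence Example 1 is extremal among instances in which each student has at most two contracts.

### 2.3 The Complexity of Almost Stability

The hardness of deciding whether $\iota=0$ persists all the way to the point where the answer becomes trivial.

**Theorem 4.** *Fix a rational $\gamma\ge0$.*

*(i) If $\gamma>1/e$, every instance of SPR/$\gamma$-Stable/Exist is a yes-instance.*

*(ii) If $\gamma<1/e$, the problem is $\mathrm{NP}^{\mathrm{NP}}$-complete. Moreover, it is $\mathrm{NP}^{\mathrm{NP}}$-hard to distinguish $\iota=0$ from $\iota>\gamma$, even if all resources have capacity $1$ or $2$.*

*Proof.* Part (i) follows from Theorem 3. For membership in (ii), guess $Y$. An NP oracle tests its feasibility and tests whether each contract is claiming, so we can count $\mathrm{Bl}(Y)$. The gap is established by Lemmas 6 and 7 below. ∎

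With unit resources alone, feasibility is decidable in polynomial time and the problem lies in NP. So capacity $2$ cannot be dispensed with unless $\mathrm{NP}=\mathrm{NP}^{\mathrm{NP}}$.

The plan is to attach a lock to each resource of the instance of Lemma 3. On a yes-formula, the locks can absorb all these resources. On a no-formula, no lock ever needs its resource, whichever of its own students are matched.

**Lemma 6.** *From a CNF formula $\varphi(\mathbf a,\mathbf b)$, one can build in polynomial time an SPR instance $G_\varphi$ with capacities in $\{1,2\}$, one contract per student, and a distinguished unit resource called the* key*, such that:*

*(i) if $\forall\mathbf a\,\exists\mathbf b\,\varphi(\mathbf a,\mathbf b)$, then every feasible matching remains feasible when the key is deleted;*

*(ii) if $\exists\mathbf a\,\forall\mathbf b\,\neg\varphi(\mathbf a,\mathbf b)$, then some stable matching becomes infeasible when the key is deleted.*

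*Proof.* Each project below has its own *candidates*. They accept only this project, and it accepts only them and ranks them arbitrarily. We may assume that $\varphi$ has at least two clauses.

*Splitters.* A splitter on a unit resource $u$ consists of:

- two new projects $\alpha$ and $\beta$ with two candidates each, where $u$ is made compatible with $\alpha$;
- a unit resource compatible only with $\alpha$;
- a resource of capacity $2$ compatible with $\alpha$ and $\beta$;
- two unit resources compatible with $\beta$, called the *outputs*.

If $\alpha$ receives $u$, it can use its two unit resources and leave the large one to $\beta$. All four candidates are then seated without the outputs. Without $u$, all four can still be seated, but $\alpha$ must take the large resource and $\beta$ must take both outputs.

*Trees.* A tree with root $u$ is obtained by placing a splitter on $u$, and then further splitters on outputs, until there is one unsplit output for each clause. We call these outputs the *leaves* and label them by the clauses. By induction on the tree:

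- **(T1)** With the root, all candidates of the tree can be seated without using any leaf.
- **(T2)** Without the root, all candidates of the tree can be seated, and every way of doing so uses all the leaves.

*The instance.* The instance $G_\varphi$ has the following parts.

- Each clause $c$ has a project $p_c$ with one candidate.
- Each literal $\ell$ on an $\mathbf a$-variable has a project $p_\ell$ with two candidates, a unit resource $u_\ell$ compatible with $p_\ell$, and a tree with root $u_\ell$.
- Each $\mathbf a$-variable has a *selector*. This is a resource of capacity $2$, compatible with the projects of its two literals.
- Each $\mathbf b$-variable has one unit resource, which is the root of two trees, one for each of its literals.
- In the tree of any literal $\ell$, the leaf labelled $c$ is compatible with $p_c$ if and only if $\ell$ occurs in $c$.
- The key is the root of one more tree. In that tree, the leaf labelled $c$ is compatible with $p_c$ for every $c$.

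(i) Take a feasible matching and an allocation that supports it. Define $\mathbf a$ by making true each literal whose project receives the selector. The project of a false literal seats at most one student. Choose $\mathbf b$ such that $\varphi(\mathbf a,\mathbf b)$ holds.

Keep the selectors in place, and give $u_\ell$ to $p_\ell$ for every false $\mathbf a$-literal $\ell$. Give the tree of every true literal its root. By (T1), these trees release their leaves, so every clause project can receive one. By (T2), all the other trees, including that of the key, can seat their candidates without their roots. The matching is thus supported without the key.

(ii) Fix $\mathbf a$ such that $\varphi(\mathbf a,\cdot)$ is unsatisfiable. Let $Y^*$ seat every candidate, except the less preferred candidate of $p_\ell$ for each false $\mathbf a$-literal $\ell$.

This matching is feasible. Give the selectors to the true literals and $u_\ell$ to $p_\ell$ for the false ones. The leaves released by the tree of the key serve the clause projects, and the other trees need no root.

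It is also stable. Only unmatched students could block, and none of them is envious. None can be added either, since both projects of her variable would then need the selector.

Suppose that some allocation supports $Y^*$ without the key. The selectors must go to the true $\mathbf a$-literals, so $u_\ell$ goes to $p_\ell$ for each false one. Define $\mathbf b$ by making true each literal whose tree receives the shared root. By (T2), the tree of the key and the trees of all false literals use all their leaves. Hence each clause project is served from the tree of a true literal that occurs in the clause. So $\varphi(\mathbf a,\mathbf b)$ holds, a contradiction. ∎

**Lemma 7.** *Fix $0\le\gamma<1/e$. From $\varphi$, one can build in polynomial time an SPR instance $I'$ with capacities in $\{1,2\}$ such that $\iota(I')=0$ if $\exists\mathbf a\,\forall\mathbf b\,\neg\varphi(\mathbf a,\mathbf b)$, and $\iota(I')>\gamma$ otherwise.*

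*Proof.* Choose an integer $K\ge2$ and a rational $\eta>0$, depending only on $\gamma$, such that
$$\frac{(1-1/K)^K-\eta}{1+\eta}>\gamma .$$
Let $g$ be the number of students of $G_\varphi$. Let $L\ge2$ be the least power of two with $5/(2L)\le\eta$ and $L^4\ge g/\eta$, and put $I=I(K,K,L)$. Then $m=O(g)$ and $n=O(g^{K+1})$. The field of order $m$ can be found by exhaustive search in time polynomial in $m$, so $I$ can be built in polynomial time.

To obtain $I'$, add to $I$ one fresh copy of $G_\varphi$ for each resource $r$ of $I$, and identify the key of that copy with $r$. Thus $r$ keeps its compatibilities in $I$ and gains one in its copy. No other contracts or compatibilities are added. Since $I$ has at most $n$ resources, $I'$ has at most $nm+ng\le(1+\eta)nm$ contracts.

(yes $\Rightarrow$ stable) Use the matching $Y^*$ of Lemma 6(ii) in every copy, and leave all students of $I$ unmatched. This matching is feasible. No contract of a copy blocks it, because $Y^*$ is stable even with the key available.

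Every allocation that supports all the copies of $Y^*$ sends each resource of $I$ into its copy. So no student of $I$ can move to any project. None is envious either, as the projects of $I$ are empty. Hence $\iota(I')=0$.

(no $\Rightarrow$ far from stable) Let $Y'$ be feasible in $I'$, and let $Y$ be its restriction to the students of $I$. Then $Y$ is feasible in $I$. The restriction of $Y'$ to each copy is feasible in $G_\varphi$, and by Lemma 6(i) it is feasible without the key.

Consequently, any feasible matching of $I$ can be combined with these restrictions to give a feasible matching of $I'$. Every claiming pair of $Y$ in $I$ is therefore a claiming pair of $Y'$ in $I'$. Envious pairs carry over as well. By Lemma 3,
$$|\mathrm{Bl}(Y')|\ge\bigl((1-1/K)^K-\eta\bigr)nm>\gamma(1+\eta)nm ,$$
and so $\iota(I')>\gamma$. ∎

## 3 Related Work

The closest work is that of Ismaili [10], whose example and $\mathrm{NP}^{\mathrm{NP}}$-completeness theorem we strengthen. The example goes back to Kamada and Kojima [11], who state it for a regional cap. Aziz, Baychkov and Biró [2] show that the existence of a stable matching, which they call strongly stable, is NP-complete already for disjoint regions. These results separate stable from unstable instances, but do not measure the distance from stability.

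Under hereditary constraints, most work keeps one half of stability and weakens the other. Goto et al. [9] keep nonwastefulness, while weak stability [11] and cutoff stability [2] keep fairness. Theorem 2 applies to all of these approaches. Cho et al. [6] show that nonwastefulness can force one student to envy all the others, whereas Theorem 2(ii) makes almost every contract envious.

Wakasugi, Sun, Kimura and Yokoo [16] relax both halves and find the exact frontier between two parameters: the envy that a student receives, and the number of objections needed to dismiss a claim. As they note, the second parameter does not directly bound the number of claims. We are not aware of an earlier constant below $1$ for the fraction of blocking contracts in SPR or under (H).

Counting blocking pairs is a standard way to measure instability [1, 7], and Glitzner and Manlove [8] study the maximum count per agent. Those papers concern markets with fixed capacities. Kawase and Iwasaki [13] approximate stability under general constraints in terms of cardinal utilities, and Babichenko et al. [3] study stability when agents arrive online in random order.

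Several of our tools are borrowed. Random arrival times, and the way in which $1/e$ emerges from them, are familiar from the secretary problem and from the Ranking algorithm of Karp, Vazirani and Vazirani [12]. Lemma 2 rests on pairwise independent affine maps [4]. The minimax step from weights to lotteries is used for committee selection by Cheng et al. [5].

Our results leave three questions open. We do not know whether the fraction $1/e$ can be reached in polynomial time for arbitrary capacities, or by a strategyproof mechanism. Nor do we know whether the gap of Theorem 4 remains NP-hard when all resources are unit.
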